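\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,bm,dsfont}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{cond}[thm]{Condition}
\theoremstyle{remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\Exp}{\operatorname{E}}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\I}{\mathds 1}
\newcommand{\di}{\mathrm d}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Pat}{\mathsf P}
\newcommand{\PCP}{\operatorname{PCP}}
\newcommand{\sumne}{\sideset{}{^{\ne}}\sum}

\begin{document}

\title[Three blocks determine the limiting cluster law]{Rank patterns of time series extremes: three blocks determine the limiting cluster law}
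\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The limiting cluster size distribution of a stationary time series can be recovered from the number of observations in one block that exceed the maximum of another. That number is the length of the initial run of a word, obtained by sorting the blocks together and keeping only the block labels. The rest of the word is shown to carry much more information. With three blocks, its limit law always determines the entire multi-level law of the extremal clusters, and it converges if and only if the point process of extremes does. Two blocks are shown to suffice in several broad cases. A consistent estimator of the cluster law is obtained that only compares neighboring blocks.
\end{abstract}

\maketitle

\section{Introduction}

Large observations of a stationary time series $(X_t)_{t\in\Z}$ tend to occur in clusters. At a single high level, the number of exceedances is asymptotically compound Poisson, and clustering is summarized by the extremal index $\theta$ and the limiting cluster size distribution $\pi$ \citep{HHL88}. If all high levels are considered at once, the limit is a Poisson cluster process \citep{Mor77,Hsi87}. Its parameter is the law $Q$ of a random sequence that lists the heights of all members of a cluster relative to the largest one. We call $Q$ the \emph{limiting cluster law}. It determines $\pi$, the joint limit law of the upper order statistics, and the two-level distributions $\pi_2^{(\sigma)}$ that enter the asymptotic variances in \cite{Rob09} and \cite{BJ20}.

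Necessary and sufficient conditions for multi-level convergence are due to \cite{Nov02}, and functionals of $Q$ may be estimated by the methods of \cite{DR10} or \cite{CK21}. These approaches rely on thresholds or on the magnitudes of the observations. So do the ordinal patterns of \cite{OS20}, which are taken within a run of threshold exceedances.

\cite{BJ20} observed that $\pi$ can be obtained by mere comparison. The number of observations in one block that exceed the maximum of a second block has a limit law $\bar p$, and $\bar p$ determines $\pi$ through a recursion that does not involve $\theta$. This count may be described as follows. Sort the two blocks together in decreasing order, replace each observation by the label $1$ or $2$ of its block, and read the resulting word up to the first~$2$.

We ask what the rest of the word determines. The word reveals no magnitudes, no levels and no positions within the blocks. In particular, it does not show which observations belong to the same cluster. Nevertheless, we prove the following.
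\begin{itemize}
\item With three blocks, the limit law of the word determines $Q$. No moment or smoothness condition is needed.
\item Two blocks suffice if cluster sizes are bounded. If $\pi$ has an exponential moment, they suffice whenever the blocks have different lengths, or whenever the law of some ratio of heights within a cluster has a singular part.
\item Given mixing and convergence at a single level, convergence at all levels is \emph{equivalent} to convergence of the three-block word.
\end{itemize}
Whether two blocks suffice for every $Q$ is left open. To our knowledge, $\pi$ is the only characteristic of $Q$ that has previously been recovered from the merged ranks of a fixed number of blocks.

Related questions have been studied outside extreme value theory. The limiting word arises by coloring the classes of a random partition of $\N$ independently, so it is a generalized divide and color model in the sense of \cite{ST19}. By their Theorem~2.1, such a two-coloring does not determine a general random partition, already on three points for a fair coin and on four points for a biased one; see \cite{BMMU20} for positive results on certain exchangeable partitions. Subword counts, which we use as test statistics, are the standard tool for limits of words \citep{CE17,HKP21}. There, only their leading order matters, whereas clusters show up in the lower order terms. Finally, the roles of two and three blocks resemble those in the lemma of \cite{Kot67}: the difference of two i.i.d.\ variables reveals only the modulus of their characteristic function, and a third variable is used to recover the phase.

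Section~\ref{sec:math} introduces cluster laws and rank patterns, and Section~\ref{sec:cond} lists the assumptions. The results are stated in Section~\ref{sec:main} and proven in Section~\ref{sec:proofs}. They rest on an identification theorem for Poisson cluster processes that need not be scale invariant, which is stated in Section~\ref{sec:id} and proven in Section~\ref{sec:proofid}. Routine facts on weak convergence are placed in Appendix~\ref{sec:app}.

\section{Mathematical preliminaries and definition of rank patterns}\label{sec:math}

Let $(X_t)_{t\in\Z}$ be stationary with continuous marginal c.d.f.\ $F$ and extremal index $\theta\in(0,1]$. For a block size $b$ and a finite set $I\subset\Z$, put
\[
Z_{b,t}=\theta b\{1-F(X_t)\},\qquad \zeta_b^I=\sum_{t\in I}\delta_{Z_{b,t}},\qquad \zeta_b=\zeta_b^{\{1,\dots,b\}}.
\]
These are point processes on $[0,\infty)$, in which small points represent large observations.

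A \emph{cluster} is a nondecreasing sequence $c=(c_1,c_2,\dots)$ in $(0,\infty]$ with $c_1<\infty$ and $c_j\to\infty$. Its finite entries are called its points, and ties are allowed. Let $\Cc$ be the set of clusters and $N_c(\tau)=\#\{j:c_j\le\tau\}$. For a distribution $\pi$ on $\N_{\ge1}$, write
\[
\bar\pi(j)=\sum_{m\ge j}\pi(m),\qquad D(x)=1-\sum_{m\ge1}\pi(m)x^m,
\]
and let $\Vc_\pi$ be the set of measures $\nu$ on $\Cc$ such that
\begin{equation}\label{eq:V}
\nu(c_j\le\tau)=\tau\bar\pi(j),\qquad j\in\N_{\ge1},\ \tau>0.
\end{equation}
The Poisson cluster process $\PCP(\nu)$ consists of all points of all clusters of a Poisson process with intensity $\nu$. Its Laplace functional is $\exp\{-\Lc_\nu(f)\}$, where
\[
\Lc_\nu(f)=\int\big(1-e^{-\sum_jf(c_j)}\big)\,\nu(\di c),\qquad f(\infty)=0,
\]
and it determines $\nu$ \citep[Section~10.2]{DVJ08}. For $\nu\in\Vc_\pi$, the number of points in $[0,\tau]$ has generating function $e^{-\tau D(x)}$.

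A \emph{cluster law} is the law $Q$ of a random cluster $C$ with $C_1=1$. It defines the measure
\[
\nu_Q=\int_0^\infty\Prob(\tau C\in\cdot\,)\,\di\tau,
\]
which belongs to $\Vc_\pi$ with $\bar\pi(j)=\Exp[1/C_j]$. We say that the time series has \emph{limiting cluster law} $Q$ if $\zeta_b$ converges weakly to $\PCP(\nu_Q)$. In that case $\pi$ is the limiting cluster size distribution, and
\begin{equation}\label{eq:pi2}
\pi_2^{(\sigma)}(i,j)=\nu_Q\big(N_c(1)=i,\,N_c(\sigma)=j\big),\qquad i\ge1,\ \sigma\in(0,1].
\end{equation}

Next, fix $K\ge2$ and $\lambda\in(0,\infty)^K$, and consider $K$ adjacent blocks of lengths $\lfloor\lambda_1b\rfloor,\dots,\lfloor\lambda_Kb\rfloor$. Sort all their observations in decreasing order, breaking ties by time, and let $W^{(b)}_n\in\{1,\dots,K\}$ be the block that contains the $n$th of them. We call $W^{(b)}=(W^{(b)}_n)_{n\ge1}$, padded with ones, the \emph{rank pattern}.

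The limiting object is defined in the same way. Take independent processes $\PCP(\lambda_a\nu)$ for $a=1,\dots,K$, and sort all their points as $Y_1\le Y_2\le\cdots$. By \eqref{eq:V}, ties almost surely occur only within a cluster, and we break them by index. Let $W_n$ be the label $a$ of the process that contains $Y_n$, and let $\Pat_\lambda(\nu)$ be the law of $W=(W_n)_{n\ge1}$. A common rescaling of all points does not affect $W$, whence
\begin{equation}\label{eq:scale}
\Pat_\lambda(\eta\nu_Q)=\Pat_\lambda(\nu_Q),\qquad\eta>0.
\end{equation}
The number $R$ of ones that precede the first two satisfies
\begin{equation}\label{eq:run}
\Exp[x^R]=\int_0^\infty e^{-\lambda_1\tau D(x)}\lambda_2e^{-\lambda_2\tau}\,\di\tau=\frac{\lambda_2}{\lambda_2+\lambda_1D(x)},
\end{equation}
so the pattern determines $\pi$. For $\lambda_1=\lambda_2$, this is the relation between $\bar p$ and $\pi$ found by \cite{BJ20}.

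\section{Regularity conditions}\label{sec:cond}

The first condition concerns the time series.

\begin{cond}\label{cond:ts}~
\begin{enumerate}
\item[(i)] There is a distribution $\pi$ on $\N_{\ge1}$ such that $\Exp[x^{\zeta_b([0,\tau])}]\to e^{-\tau D(x)}$ as $b\to\infty$, for all $\tau>0$ and $x\in(0,1)$.
\item[(ii)] For some $\varepsilon>0$, the strong mixing coefficients $\alpha(\ell)$ of the sequence $F(X_t)\I\{F(X_t)>1-\varepsilon\}$ converge to zero.
\end{enumerate}
\end{cond}

Part (i) is compound Poisson convergence at a single level. The condition is weaker than Condition~3.1(i)--(ii) in \cite{BJ20}, since neither two-level convergence nor a mixing rate is required.

The remaining conditions describe when the number of blocks is sufficient. We say that $\pi$ has an exponential moment if $\sum_m\pi(m)x^m<\infty$ for some $x>1$.

\begin{cond}\label{cond:design}
One of the following holds:
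\begin{enumerate}
\item[(a)] $K\ge3$;
\item[(b)] $K=2$ and $\pi$ has finite support;
\item[(c)] $K=2$, $\lambda_1\ne\lambda_2$, and $\pi$ has an exponential moment.
\end{enumerate}
\end{cond}

\begin{cond}\label{cond:sing}
We have $K=2$ and $\pi$ has an exponential moment. Moreover, for $C\sim Q$ and some $i<j$, the measure $\Prob(C_i<C_j<\infty,\ C_j/C_i\in\cdot\,)$ is not absolutely continuous.
\end{cond}

Case (b) covers $m$-dependent series. Condition~\ref{cond:sing} covers the ARMAX and AR models in the simulation study of \cite{BJ20}, for which $(C_j)_j$ is a deterministic geometric sequence.

\section{Main results}\label{sec:main}

We begin with identifiability. Note that nothing is assumed about the competing law $Q'$.

\begin{thm}\label{thm:ident}
Let $Q$ be a cluster law for which Condition~\ref{cond:design} or Condition~\ref{cond:sing} is met. If a cluster law $Q'$ satisfies $\Pat_\lambda(\nu_{Q'})=\Pat_\lambda(\nu_Q)$, then $Q'=Q$. In particular, the rank pattern of three blocks determines every cluster law.
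\end{thm}

The pattern also decides whether a limiting cluster law exists.

\begin{thm}\label{thm:conv}
Under Conditions~\ref{cond:ts} and~\ref{cond:design}, the following are equivalent as $b\to\infty$:
\begin{enumerate}
\item[(i)] $\Prob(W_1^{(b)}\cdots W_n^{(b)}=w)$ converges for every $n$ and $w\in\{1,\dots,K\}^n$;
\item[(ii)] the point process $\zeta_b$ converges weakly;
\item[(iii)] the time series has a limiting cluster law $Q$.
\end{enumerate}
In that case, $W^{(b)}$ converges weakly to $\Pat_\lambda(\nu_Q)$.
\end{thm}

These results suggest a minimum distance estimator. Given $X_1,\dots,X_n$ and a block size $b_n$, cut the sample into $k_n$ consecutive groups, each consisting of $K$ blocks as in Section~\ref{sec:math}. Let $\hat\Pat_n$ be the empirical law of the $k_n$ rank patterns. Writing $P(w)$ for the probability of the prefix $w$, weak convergence of laws of words is metrized by
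\[
\operatorname{dist}(P,P')=\sum_{m\ge1}2^{-m}\sum_{w\in\{1,\dots,K\}^m}|P(w)-P'(w)|.
\]
Equip the cluster laws with the topology of weak convergence on $[1,\infty]^\N$, and fix a dense sequence of them. Let $\hat Q_n$ be the first member $Q'$ of that sequence for which $\operatorname{dist}(\hat\Pat_n,\Pat_\lambda(\nu_{Q'}))$ is within $1/n$ of its infimum over the sequence.

\begin{thm}\label{thm:est}
Suppose that Condition~\ref{cond:ts} holds, and that the time series has a limiting cluster law $Q$ satisfying Condition~\ref{cond:design} or~\ref{cond:sing}. If $b_n\to\infty$ and $b_n=o(n)$, then $\hat Q_n\to Q$ in probability.
\end{thm}

Plugging $\hat Q_n$ into \eqref{eq:pi2} gives consistent estimators of the two-level probabilities. Observations from different groups are never compared. Hence the theorem remains true if every group is distorted by its own unknown strictly increasing transformation.

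\begin{ex}
Let $X_t=\max(\xi_t,A_{t-1}\xi_{t-1})$, where $(\xi_t)_t$ is i.i.d.\ standard Fr\'echet and $(A_t)_t$ is an independent sequence of i.i.d.\ copies of a variable $A\in[0,1]$. Then $C=(1,1/A,\infty,\dots)$, $\pi(2)=\Exp A$ and $\theta=1/(1+\Exp A)$. The points $Y_1,Y_2,Y_3$ belong to three different clusters with probability $(1-\Exp A)^2$. The points $Y_1$ and $Y_3$ share a cluster with probability $\Exp[A(1-A\vee A')]$, where $A'$ is an independent copy of $A$. For two blocks of equal length, this gives
\[
\Prob(W_1W_2W_3=121)=\tfrac18(1-\Exp A)^2+\tfrac14\Exp[A(1-A\vee A')].
\]
The choices $A=1/2$ and $A\sim\mathrm{Bernoulli}(1/2)$ have the same $\theta$, $\pi$ and $\bar p$, but the above probability equals $3/32$ and $1/32$, respectively.

Now keep the pairs $(\xi_t,A_t)$ i.i.d., but given $\xi_t=z$, use the first choice with probability $\sin^2\log\log(e+z)$ and the second one otherwise. This weight is asymptotically constant on the scale $z\asymp b$, so the subsequential limits correspond to the mixtures of the two choices. Thus Condition~\ref{cond:ts} holds, while the statements in Theorem~\ref{thm:conv} fail.
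\end{ex}

\begin{rem}
The sliding blocks estimator of \cite{BJ20} discards pairs of blocks that overlap. Two blocks of length $b$ at a lag of $\gamma b$, with $\gamma\in(0,1)$, form three adjacent blocks with $\lambda=(\gamma,1-\gamma,\gamma)$. By Theorem~\ref{thm:ident}, the pattern of such a pair always determines $Q$. For two \emph{disjoint} blocks of equal length, we do not know whether this is true when neither Condition~\ref{cond:design}(b) nor Condition~\ref{cond:sing} holds. We also make no claim about the rate of convergence of $\hat Q_n$.
\end{rem}

\section{Proofs of the main results}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
By \eqref{eq:run}, $\nu_Q$ and $\nu_{Q'}$ belong to the same class $\Vc_\pi$. By \eqref{eq:scale}, they satisfy the hypothesis of Theorem~\ref{thm:key} below. Hence $\nu_Q=\nu_{Q'}$, and it remains to note that $Q=\nu_Q(c_1\le1,\,c/c_1\in\cdot\,)$.
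\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Call $\nu\in\Vc_\pi$ a limit measure if it arises along a subsequence as in Lemma~\ref{lem:sub}. Then (ii) holds if and only if there is exactly one limit measure.

Assume (i), and let $P$ be the weak limit of $W^{(b)}$. Let $\nu$ be a limit measure and $\eta>0$. The pattern $W^{(\lfloor\eta b\rfloor)}$ is built from blocks of lengths $\eta\lambda_ab+O(1)$. By Lemmas~\ref{lem:cont} and~\ref{lem:sub}, it converges to $\Pat_\lambda(\eta\nu)$ along the subsequence that defines $\nu$. Hence $\Pat_\lambda(\eta\nu)=P$ for every $\eta>0$ and every limit measure $\nu$. By Theorem~\ref{thm:key}, there is only one limit measure, which proves (ii).

Assume (ii), and let $\nu$ be the limit measure. Since $Z_{\lfloor\eta b\rfloor,t}=(\lfloor\eta b\rfloor/b)Z_{b,t}$, Lemma~\ref{lem:sub} shows that $\zeta_{\lfloor\eta b\rfloor}$ converges to $\PCP(\eta\nu)$ with all points multiplied by $\eta$. It also converges to $\PCP(\nu)$, so $\nu(\eta\,\cdot\,)=\eta\nu$. Put $Q=\nu(c_1\le1,\,c/c_1\in\cdot\,)$. Then $\nu(c_1\le\tau,\,c/c_1\in\cdot\,)=\tau Q$ for all $\tau$, that is, $\nu=\nu_Q$. This is (iii).

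Finally, under (iii), the two lemmas give weak convergence of $W^{(b)}$ to $\Pat_\lambda(\nu_Q)$, and hence (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Write $P_Q=\Pat_\lambda(\nu_Q)$. For fixed $J$, Lemmas~\ref{lem:cont} and~\ref{lem:sub} show that the patterns of $J$ consecutive groups are asymptotically i.i.d.\ with law $P_Q$. Splitting the $k_n\to\infty$ groups into batches of size $J$ and using stationarity, we obtain
\[
\limsup_{n\to\infty}\Exp|\hat\Pat_n(w)-P_Q(w)|\le J^{-1/2}
\]
for each finite word $w$. Since $J$ is arbitrary, $\operatorname{dist}(\hat\Pat_n,P_Q)=o_\Prob(1)$.

If cluster laws $Q_n$ converge to a cluster law $Q'$, then $\nu_{Q_n}\to\nu_{Q'}$ vaguely by dominated convergence, and $P_{Q_n}\to P_{Q'}$ by Lemma~\ref{lem:cont}. The infimum in the definition of $\hat Q_n$ is therefore at most $\operatorname{dist}(\hat\Pat_n,P_Q)$, whence
\[
\operatorname{dist}(P_{\hat Q_n},P_Q)\le2\operatorname{dist}(\hat\Pat_n,P_Q)+1/n=o_\Prob(1).
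\]

It remains to show that $P_{Q_n}\to P_Q$ implies $Q_n\to Q$. By \eqref{eq:run}, the cluster size distributions of $Q_n$ converge to $\pi$. Any limit point $Q'$ of $(Q_n)_n$ on the compact space $[1,\infty]^\N$ thus satisfies $\int c_j^{-1}Q'(\di c)=\bar\pi(j)$, which tends to zero as $j\to\infty$. So $Q'$ is a cluster law. By continuity $P_{Q'}=P_Q$, and Theorem~\ref{thm:ident} gives $Q'=Q$.
\end{proof}

\section{On the identification of Poisson cluster processes}\label{sec:id}

The limit measures in the proof of Theorem~\ref{thm:conv} are not known in advance to be of the form $\nu_Q$. We therefore need identifiability within the whole class $\Vc_\pi$.

\begin{thm}\label{thm:key}
Let $\nu,\nu'\in\Vc_\pi$ satisfy
\begin{equation}\label{eq:hyp}
\Pat_\lambda(\eta\nu)=\Pat_\lambda(\eta\nu')\qquad\text{for all }\eta>0.
\end{equation}
Suppose that Condition~\ref{cond:design} holds, or that $\nu=\nu_Q$ and $\nu'=\nu_{Q'}$ with $Q$ as in Condition~\ref{cond:sing}. Then $\nu=\nu'$.
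\end{thm}

The proof uses discounted factorial moment measures. For $x\in(0,1)$, $\tau>0$ and $j\ge1$, let
\[
M_j^{x,\tau}=\int x^{N_c(\tau)}\sumne_{i_1,\dots,i_j\le N_c(\tau)}\delta_{(c_{i_1},\dots,c_{i_j})}\,\nu(\di c),
\]
where the sum is over distinct indices. These are finite symmetric measures on $(0,\tau]^j$, whatever the tail of $\pi$. The coefficient of $x^j$ in $M_j^{x,\tau}$ is the symmetrized law of $(c_1,\dots,c_j)$ under $\nu$ on the set $\{N_c(\tau)=j\}$. Consequently, the family of all $M_j^{x,\tau}$ determines $\nu$.

For any quantity that depends on $\nu$, a prefix $\Delta$ denotes its value at $\nu$ minus its value at $\nu'$. Let $(\mathrm H_r)$ be the statement
\[
\Delta M_j^{x,\tau}=0\qquad\text{for all }1\le j\le r,\ x\in(0,1),\ \tau>0,
\]
with $(\mathrm H_0)$ being void. Theorem~\ref{thm:key} then follows from the next three lemmas, in each of which \eqref{eq:hyp} is assumed.

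\begin{lem}[Three blocks]\label{lem:three}
Under Condition~\ref{cond:design}(a), $(\mathrm H_{r-1})$ implies $(\mathrm H_r)$ for every $r\ge1$.
\end{lem}

\begin{lem}[Two blocks, bounded sizes]\label{lem:bounded}
Under Condition~\ref{cond:design}(b), $(\mathrm H_{r-1})$ implies $(\mathrm H_r)$ for every $r\ge1$.
\end{lem}

\begin{lem}[Two blocks, light tails]\label{lem:light}
Suppose that $K=2$, that $\pi$ has an exponential moment, and that $\nu\ne\nu'$. Then $\lambda_1=\lambda_2$. If moreover $\nu=\nu_Q$ and $\nu'=\nu_{Q'}$, then $Q$ violates Condition~\ref{cond:sing}.
\end{lem}

The common obstacle is that, for equal block lengths, moment measures of odd order cancel from the leading terms. In the first lemma they are recovered from a differential inequality in the level $\tau$, in the second from divisibility by the polynomial $D$, and in the third from the singular part of the law of the ratios.

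\section{Proofs for Section~\ref{sec:id}}\label{sec:proofid}

Absorbing a constant into $\eta$, we assume $\lambda_1+\lambda_2=1$. Throughout this section, $(Y_n,W_n)_n$ refers to the two processes $\PCP(\eta\lambda_1\nu)$ and $\PCP(\eta\lambda_2\nu)$ only. Define
\[
e(1)=2\lambda_2,\qquad e(2)=-2\lambda_1,\qquad\kappa_j=\lambda_1e(1)^j+\lambda_2e(2)^j.
\]
Then $\kappa_0=1$ and $\kappa_1=0$. If $\lambda_1\ne\lambda_2$, then $\kappa_j\ne0$ for all $j\ge2$. If $\lambda_1=\lambda_2$, then $\kappa_j=\I(j\text{ even})$. For $\bm s\in(0,\infty)^j$, write $(\bm0,\bm s]=\prod_i(0,s_i]$.

\subsection{Moment measures and subword counts}

By \eqref{eq:V}, the restriction of $\nu$ to $\{c_i<\infty\}$ disintegrates as $\int_0^\infty\nu_i^\tau\,\di\tau$, where $\nu_i^\tau$ has mass $\bar\pi(i)$ and is carried by $\{c_i=\tau\}$. Put
\[
S_j^{x,\tau}=\sum_{i\ge1}x^{i-1}\int\sumne_{i_1,\dots,i_j<i}\delta_{(c_{i_1},\dots,c_{i_j})}\,\nu_i^\tau(\di c),\qquad S_0^{x,\tau}=\sum_{i\ge1}x^{i-1}\bar\pi(i).
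\]
The total masses of $M_j^{x,\tau}/\tau$ and $S_j^{x,\tau}$ are finite and depend only on $\pi$, $j$ and $x$. If $\pi$ has an exponential moment, all these power series in $x$ have radius of convergence larger than one, so that $x=1$ is admissible. In that case $M_1^{1,\tau}$ is $\mu$ times Lebesgue measure, where $\mu=\sum_mm\pi(m)$.

\begin{lem}\label{lem:mom}~
\begin{enumerate}
\item[(a)] $M_1^{x,\tau}$ is equivalent to Lebesgue measure on $(0,\tau]$, and the univariate margins of each $M_j^{x,\tau}$ are absolutely continuous.
\item[(b)] For $\tau_0\le\tau_1$ and Borel sets $A\subset(0,\tau_0]^j$,
\[
M_j^{x,\tau_1}(A)=M_j^{x,\tau_0}(A)-(1-x)\int_{\tau_0}^{\tau_1}S_j^{x,\tau}(A)\,\di\tau.
\]
\item[(c)] Assume $(\mathrm H_{r-1})$. Then $\Delta M_r^{x,\tau}((\bm0,\bm s])=0$ whenever $\max_is_i=\tau$. Moreover, for almost every $\tau$, we have $\Delta S_j^{x,\tau}=0$ for all $j<r$ and all $x$.
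\end{enumerate}
\end{lem}

\begin{proof}
Absolute continuity follows from \eqref{eq:V}. The density of $M_1^{x,\tau}$ at $s$ is $\sum_i\int x^{N_c(\tau)}\nu_i^s(\di c)$, and the first summand is positive. This proves (a). Part (b) follows from
\[
x^{N_c(\tau_0)}-x^{N_c(\tau_1)}=(1-x)\sum_{i\ge1}x^{i-1}\I(\tau_0<c_i\le\tau_1).
\]
For (c), summing over the last index gives
\begin{equation}\label{eq:marg}
M_j^{x,\tau}(A\times(0,\tau])=(x\partial_x-j+1)M_{j-1}^{x,\tau}(A),\qquad j\ge2,
\end{equation}
and the same relation holds for $S_j^{x,\tau}$, $j\ge1$. By symmetry, this yields the first claim for $r\ge2$; for $r=1$ it only concerns total masses. Next, apply (b) with rational $x$ and rational rectangles. It shows that, for $\tau$ outside a null set, $\Delta S_j^{x,\tau}$ vanishes on $(0,\tau)^j$ for all $j<r$ and all $x$. By the analogue of \eqref{eq:marg} and induction on $j$, it also vanishes on the sets $(\bm0,\bm s]$ with $\max_is_i=\tau$, and hence identically.
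\end{proof}

We now define the test statistics. Given $r\ge1$ and $\bm p\in\N_{\ge0}^r$, let $V$ be a set consisting of $r$ \emph{heads} and, for each $i$, of $p_i$ \emph{followers} of the $i$th head. Attach a function $u_v:\{1,2\}\to\R$ to each $v\in V$, and a function $u_0$ to an additional element $0$. Fix $x_1\in(0,1)$ and $x_2\in(0,1)$, where $x_2=1$ is also allowed if $\pi$ has finite support. For a finite word $w=w_1\cdots w_n$, put
\[
T(w)=\prod_{l=1}^nx_{w_l}\cdot\sum_\iota\prod_{v\in V}u_v(w_{\iota(v)}),
\]
where $\iota$ runs over the injections $V\to\{1,\dots,n\}$ that place each follower after its head.

For $\bm s\in(0,\infty)^V$, let $h(\bm s)$ be the probability that each follower comes after its head when the $s_v$ are sorted increasingly, with ties broken by independent uniform variables. To nonempty sets $B\subset V\cup\{0\}$ we assign the signed measures
\[
m_B^\tau=\sum_{a=1}^2\lambda_a\prod_{v\in B}u_v(a)\cdot
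\begin{cases}M_{|B|}^{x_a,\tau},&0\notin B,\\ S_{|B|-1}^{x_a,\tau},&0\in B,\end{cases}
\]
in the variables $(s_v)_{v\in B\setminus\{0\}}$. The \emph{defect} of a partition $\Pc$ is $\sum_{B\in\Pc}(|B|-1)$. Let $I_d(\tau)$ be the sum of
\[
\int h\ \di\bigotimes_{B\in\Pc}m_B^\tau
\]
over all partitions $\Pc$ of $V$ with defect $d$. Let $J_d(\tau)$ be the corresponding sum over partitions of $V\cup\{0\}$.

\begin{lem}\label{lem:exp}
Let $W[\tau]$ be the word formed by the letters $W_n$ with $Y_n\le\tau$, and let $\Lambda=\lambda_1D(x_1)+\lambda_2D(x_2)$. Then, for bounded measurable $\phi$,
\begin{align}
\Exp[T(W[\tau])]&=e^{-\eta\tau\Lambda}\sum_d\eta^{|V|-d}I_d(\tau),\label{eq:I}\\
\Exp\sum_{n\ge1}\phi(Y_n)u_0(W_n)T(W_1\cdots W_{n-1})&=\int_0^\infty\phi(\tau)e^{-\eta\tau\Lambda}\sum_d\eta^{|V|+1-d}J_d(\tau)\,\di\tau.\label{eq:J}
\end{align}
\end{lem}

\begin{proof}
Tied points carry the same letter. Averaging over their permutations, we may let $\iota$ run over all injections and insert the factor $h((Y_{\iota(v)})_v)$.

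Group the injections according to the partition $\Pc$ that records which elements are sent to the same cluster. For each $\Pc$, this gives a sum over $|\Pc|$ distinct atoms of a Poisson process on $\Cc\times\{1,2\}$ with intensity $\eta\nu\otimes\lambda$. By the multivariate Mecke formula \citep[Theorem~4.4]{LP18}, its expectation is obtained by integrating these atoms against the intensity and adding them to an independent copy of the process. The copy only enters through the discount, and contributes $e^{-\eta\tau\Lambda}$. The atom belonging to $B$ contributes $\eta m_B^\tau$. This proves \eqref{eq:I}.

For \eqref{eq:J}, send the element $0$ to the $n$th point. Suppose that this is the entry $c_i=\tau$ of its cluster. The points preceding it are then $c_1,\dots,c_{i-1}$ and, almost surely, those points of the other clusters that lie in $(0,\tau]$. Hence its cluster contributes $S_{|B|-1}^{x_a,\tau}\,\di\tau$ in place of $M_{|B|}^{x_a,\tau}$. All terms converge absolutely, since $\Lambda>0$ and the total masses grow polynomially in $\tau$.
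\end{proof}

\subsection{Three blocks}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
We first use the third block to recover the level. In the $K$-letter pattern, let $R_n$ be the number of threes that precede the $n$th letter from $\{1,2\}$. For $w\in\{1,2\}^n$ and $z\in(0,1)$, independence gives
\[
\Exp\big[z^{R_n}\I(W_1\cdots W_n=w)\big]=\Exp\big[e^{-\eta\lambda_3D(z)Y_n}\I(W_1\cdots W_n=w)\big].
\]
By \eqref{eq:hyp} and uniqueness of Laplace transforms, the law of $(Y_n,W_1,\dots,W_n)$ is the same under $\nu$ and $\nu'$. So is the law of $W[\tau]$, because
\[
\Prob(W[\tau]=w)=\Prob(Y_n\le\tau,W_1\cdots W_n=w)-\Prob(Y_{n+1}\le\tau,W_1\cdots W_n=w).
\]
Comparing powers of $\eta$ in Lemma~\ref{lem:exp}, we obtain, for every choice of $T$ and $u_0$ and every $d$,
\begin{equation}\label{eq:zero}
\Delta I_d(\tau)=0\ \text{ for all }\tau,\qquad\Delta J_d(\tau)=0\ \text{ for almost all }\tau.
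\end{equation}

Fix $x\in(0,1)$ and take $x_1=x_2=x$. Let $u_v=e$ for the heads and for $v=0$, and let $u_v=1$ for the followers. A class that contains $j$ elements other than followers then carries the factor $\kappa_j$. In particular, only followers can form singletons. We omit the superscripts $x,\tau$ where possible and put $g(s)=M_1((s,\tau])$. Integrating out a singleton follower of a head located at $s$ yields the factor $g(s)$. By Lemma~\ref{lem:mom}(a), $g$ is continuous and strictly decreasing on $[0,\tau]$. Hence, by the Stone--Weierstrass theorem, a finite signed measure on $(0,\tau]^r$ vanishes if it integrates all products $\prod_ig(s_i)^{p_i}$ to zero.

\smallskip\noindent\emph{Case 1: $\kappa_r\ne0$.} Here $r\ge2$, so $g$ is the same for $\nu$ and $\nu'$. Use $r$ heads. By $(\mathrm H_{r-1})$, a partition can contribute to $\Delta I_{r-1}$ only if it consists of one class of size $r$ and of singletons. That class must be the set of heads. Therefore
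\[
0=\Delta I_{r-1}(\tau)=\kappa_r\int\prod_ig(s_i)^{p_i}\,\Delta M_r(\di\bm s)
\]
for all $\bm p$, and $\Delta M_r=0$.

\smallskip\noindent\emph{Case 2: $\kappa_r=0$.} We will show that
\begin{equation}\label{eq:sign}
\Delta M_r^{x,\tau}((\bm0,\bm s])\cdot\Delta S_r^{x,\tau}((\bm0,\bm s])\ge0\quad\text{for almost all $(\bm s,\tau)$ with }\max_is_i\le\tau.
\end{equation}
This is sufficient. Indeed, consider $y(\tau)=\Delta M_r^{x,\tau}((\bm0,\bm s])$ for $\tau\ge\max_is_i$. By Lemma~\ref{lem:mom}(c), $y(\max_is_i)=0$. By Lemma~\ref{lem:mom}(b) and \eqref{eq:sign}, for almost every $\bm s$ the function $y$ is absolutely continuous with $yy'\le0$ almost everywhere. Hence $y=0$. As $y(\tau)$ is continuous in $\bm s$, $(\mathrm H_r)$ follows.

Let $r=1$ first, and use one head with $p$ followers. The only partition that contributes to $J_1$ joins $0$ with the head, so $J_1=\kappa_2\int g^p\,\di S_1$. By \eqref{eq:zero}, for almost every $\tau$ the image of $S_1$ under $g$ is the same for $\nu$ and $\nu'$. Since the total mass of $M_1$ is the same too, this also holds for the image of $S_1$ under the strictly increasing map $s\mapsto M_1((0,s])$. Let $\Phi_\tau$ be the distribution function of that image. For both $\nu$ and $\nu'$, we then have
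\[
S_1((0,s])=\Phi_\tau\big(M_1((0,s])\big).
\]
Monotonicity of $\Phi_\tau$ gives \eqref{eq:sign}.

It remains to treat odd $r\ge3$ with $\lambda_1=\lambda_2$. Use $r$ heads with all $p_i\ge1$, and consider $\Delta J_r$. By $(\mathrm H_{r-1})$ and Lemma~\ref{lem:mom}(c), a contributing partition must involve $S_j$ or $M_j$ for some $j\ge r$. The class of $0$ must contain a head, no head is a singleton, and the defect is $r$. Apart from singleton followers, this leaves the following possibilities:
\begin{enumerate}
\item[(1)] one class, consisting of $0$ and all heads;
\item[(2)] a class consisting of $0$ and the $i$th head, and a class consisting of the other $r-1$ heads and a follower of one of those;
\item[(3)] as in (2), but with a follower of the $i$th head.
\end{enumerate}
For fixed $i$, the terms of type (2) add up to $\int g^{p_i}\di S_1$ times the quantity $\Delta I_{r-1}$ for the statistic in which the $i$th head and its followers are deleted. They vanish by \eqref{eq:zero}. Types (1) and (3) thus give, for almost every $\tau$,
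\begin{multline*}
0=\int\prod_jg(s_j)^{p_j}\,\Delta S_r(\di\bm s)\\
+\sum_{i=1}^rp_i\iint g(s_i)^{p_i-1}\I(v>s_i)\prod_{j\ne i}g(s_j)^{p_j}\,\Delta M_r(\di\bm s_{-i},\di v)\,S_1(\di s_i).
\end{multline*}
Replace each factor $g(s_j)^{p_j}$ by $\int\I(s_j\le s)\,p_jg(s)^{p_j-1}M_1(\di s)$ and apply Fubini's theorem. By Lemma~\ref{lem:mom}(c),
\[
\Delta M_r\big((\bm0,\bm s_{-i}]\times(s_i,\tau]\big)=-\Delta M_r((\bm0,\bm s]).
\]
After division by $\prod_jp_j$, we arrive at
\[
\int\prod_jg(s_j)^{p_j-1}\Big\{\Delta S_r((\bm0,\bm s])\,M_1^{\otimes r}(\di\bm s)-\Delta M_r((\bm0,\bm s])\,\Gamma(\di\bm s)\Big\}=0,
\]
where $\Gamma(\di\bm s)=\sum_iS_1(\di s_i)\prod_{j\ne i}M_1(\di s_j)$ is a positive measure. As $\bm p$ is arbitrary, the signed measure in braces is zero. Multiplying it by $\Delta M_r((\bm0,\bm s])$ shows that the product in \eqref{eq:sign} is nonnegative $M_1^{\otimes r}$-almost everywhere. In view of Lemma~\ref{lem:mom}(a), this proves \eqref{eq:sign}.
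\end{proof}

\subsection{Two blocks}

Without a third block, \eqref{eq:zero} is no longer available. What remains is \eqref{eq:J} with $\phi=1$, whose left-hand side depends on the pattern only.

\begin{proof}[Proof of Lemma~\ref{lem:bounded}]
Now $D$ is a polynomial with $D(0)=1$. Each $M_j^{x,\tau}$ is a polynomial in $x$ that vanishes at $x=0$ and has degree at most $\deg D$. Each $S_j^{x,\tau}$ is a polynomial as well. Thus $(\mathrm H_{r-1})$ and Lemma~\ref{lem:mom}(c) extend to $x=1$. Since $M_r^{1,\tau}((\bm0,\bm s])$ does not depend on $\tau\ge\max_is_i$, we obtain
\begin{equation}\label{eq:untilted}
\Delta M_r^{1,\tau}=0\qquad\text{for all }\tau.
\end{equation}

Use $r$ heads and $(x_1,x_2)=(x,1)$. Let $u_v(a)=\I(a=1)$ for the heads, and $u_v(a)=\I(a=2)$ for the followers and for $v=0$. A class that contains a head then contributes only if it consists of heads. We have $\Delta J_d=0$ almost everywhere for $d<r-1$. A partition contributing to $\Delta J_{r-1}$ consists of singletons and one class of size $r$ that does not contain $0$. By \eqref{eq:untilted}, that class is the set of heads. Hence
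\begin{equation}\label{eq:lead}
\Delta J_{r-1}(\tau)=\lambda_1(\lambda_2\mu)^{1+\sum_ip_i}\int\prod_i(\tau-s_i)^{p_i}\,\Delta M_r^{x,\tau}(\di\bm s).
\end{equation}

Fix $z>0$ and let $P_d(x)=\int_0^\infty e^{-z\tau}\Delta J_d(\tau)\,\di\tau$, which is a polynomial in $x$. Apply \eqref{eq:hyp} and \eqref{eq:J} with $\phi=1$ and $\eta=z/\{\lambda_1D(x)\}$. This gives
\[
\sum_{d\ge r-1}\{\lambda_1D(x)/z\}^dP_d(x)=0,\qquad x\in(0,1).
\]
Therefore $D$ divides $P_{r-1}$. By \eqref{eq:lead}, $\deg P_{r-1}\le\deg D$ and $P_{r-1}(0)=0$. Since $D(0)=1$, it follows that $P_{r-1}=0$.

As $z$ was arbitrary, \eqref{eq:lead} vanishes for almost every $\tau$ and all $\bm p$. Thus $\Delta M_r^{x,\tau}=0$ for almost every $\tau$, and then for every $\tau$ by Lemma~\ref{lem:mom}(b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:light}]
Let $M_j$ be the measure on $(0,\infty)^j$ whose restriction to $(0,\tau]^j$ is $M_j^{1,\tau}$. Suppose that $\Delta M_j=0$ for all $j$. Then, by \eqref{eq:marg}, all derivatives of the analytic functions $x\mapsto\Delta M_j^{x,\tau}(A)$ vanish at $x=1$, and so $\nu=\nu'$. Hence there is a smallest $q$ with $\Delta M_q\ne0$, and $q\ge2$.

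\smallskip\noindent\emph{Step 1: an expansion for large $\eta$.} For $G\in C_c^\infty(\R^k)$, consider
\[
A_\eta(G)=\Exp\sumne_{n_1,\dots,n_k}G\Big(\frac{n_1}{\mu\eta},\dots,\frac{n_k}{\mu\eta}\Big)\prod_{l=1}^ke(W_{n_l}).
\]
By \eqref{eq:hyp}, $\Delta A_\eta(G)=0$. The Mecke formula gives
\[
A_\eta(G)=\sum_\Pc\eta^{|\Pc|}\prod_{B\in\Pc}\kappa_{|B|}\int\sum_{(i_l)}\Exp\Big[G\Big(\frac{\bm N(\bm s)+\sum_B\bm\rho^B}{\mu\eta}\Big)\Big]\prod_{B\in\Pc}\nu(\di c^B).
\]
Here $\Pc$ runs over the partitions of $\{1,\dots,k\}$, and only those without singletons contribute. For each class $B$, the $(i_l)_{l\in B}$ are distinct indices of points of $c^B$, and $s_l=c^B_{i_l}$. Further, $\rho_l^B=i_l$ for $l\in B$ and $\rho_l^B=N_{c^B}(s_l)$ for $l\notin B$. The $l$th coordinate of $\bm N(\bm s)$ counts the points of an independent $\PCP(\eta\nu)$ in $(0,s_l]$.

Let $G$ be supported in $[-L,L]^k$ and put $s_0=2\mu L$. If $\sigma=\max_ls_l>s_0$, then $G$ and its derivatives vanish at $\bm s$. Moreover, the expectation is at most $\|G\|_\infty e^{-\eta\sigma/8}$ in absolute value, by a tail bound for the Poisson($\eta\sigma$) number of clusters that meet $(0,\sigma]$. Since $M_j((0,\sigma]^j)$ is linear in $\sigma$, this region makes an exponentially small contribution.

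On $\{\max_ls_l\le s_0\}$, expand $G$ around $\bm s$ by Taylor's formula. The vector $\bm N(\bm s)/(\mu\eta)$ has mean $\bm s$, and its joint cumulants of order $j\ge2$ are
\[
\eta^{1-j}\mu^{-j}\int N_c(s_{l_1})\cdots N_c(s_{l_j})\,\nu(\di c).
\]
Also, $\rho_l^B\le N_{c^B}(s_0)$, and all powers of this bound are $\nu$-integrable. The integrated Taylor remainder of order $2n$ is therefore $O(\eta^{-n})$. Hence $A_\eta(G)$ has a complete asymptotic expansion in powers of $1/\eta$, whose coefficients agree for $\nu$ and $\nu'$.

Express the moments in this expansion through cumulants. Consider a term in which $\bm\rho^B$ has total degree $\alpha_B$ and which contains cumulants of orders $j_1,j_2,\ldots\ge2$. It carries the power $\eta^{k-d}$ with
\begin{equation}\label{eq:cost}
d=\sum_{B\in\Pc}(|B|+\alpha_B-1)+\sum_i(j_i-1),
\end{equation}
and every summand in \eqref{eq:cost} is at least one. Each factor $\rho_l^B$ is a sum of indicators over one further index of $c^B$. So the term depends on $\nu$ only through measures $M_j$ with $j$ at most the largest of the numbers $|B|+\alpha_B$ and $j_i$. It can thus differ between $\nu$ and $\nu'$ only if some summand in \eqref{eq:cost} is at least $q-1$.

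\smallskip\noindent\emph{Step 2: three coefficients.} For $k=q$ and $d=q-1$, only a single class with $\alpha_B=0$ qualifies. This gives $\kappa_q\int G\,\di\Delta M_q=0$ for all $G$. Hence $\kappa_q=0$, which means that $\lambda_1=\lambda_2$ and that $q\ge3$ is odd. The first assertion is proven.

For $k=q-1$ and $d=q-1$, only a single class with $\alpha_B=1$ qualifies. Therefore
\begin{equation}\label{eq:div}
\Delta\int\sum_{(i_l)}\sum_{l=1}^{q-1}i_l\,\partial_lG(\bm s)\,\nu(\di c)=0,\qquad G\in C_c^\infty(\R^{q-1}).
\end{equation}

For $k=q+1$ and $d=q$, the classes contribute at least $(q+1)/2\ge2$ to \eqref{eq:cost}, so no cumulant of order $q$ or more can occur. Two kinds of terms qualify. The first has a single class with $\alpha_B=0$. The second has a class $\{i,j\}$ of degree zero and its complement $B$ with $\alpha_B=1$. In the second kind, the terms $\rho_l^B\partial_lG$ with $l\in B$ cancel by \eqref{eq:div}, applied with $s_i$ and $s_j$ held fixed. For $l\in\{i,j\}$, the points of $c^B$ that are already selected contribute to $N_{c^B}(s_l)$ only through $M_{q-1}$, and so make no difference. What is left is
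\begin{equation}\label{eq:star}
\mu\int G\,\di\Delta M_{q+1}+\sum_{i\ne j}\iint\partial_iG(\bm s)\,\I(v\le s_i)\,M_2(\di s_i,\di s_j)\,\Delta M_q(\di\bm s_{-ij},\di v)=0.
\end{equation}

\smallskip\noindent\emph{Step 3: the singular part.} Now let $\nu=\nu_Q$ and $\nu'=\nu_{Q'}$, and define a measure on $(1,\infty)$ by
\[
\varrho=\sum_{i<j}\Exp\big[C_i^{-1}\I(C_i<C_j<\infty,\ C_j/C_i\in\cdot\,)\big].
\]
On $\{s_1<s_2\}$, the measure $M_2$ is the image of $\di s\,\varrho(\di\gamma)$ under $(s,\gamma)\mapsto(s,\gamma s)$. In particular, $\varrho$ is locally finite. We have to show that it is absolutely continuous. Note first that the univariate margin of $M_j^{1,L}$ has the density
\[
s\mapsto\Exp\sum_{i:C_i<\infty}C_i^{-1}\prod_{l=1}^{j-1}\{N_C(LC_i/s)-l\}.
\]
It is nonincreasing and integrable, hence bounded on compact subsets of $(0,L]$. The same holds for $Q'$.

Fix a compact interval $U\subset(1,\infty)$ and functions $f\in C_c^\infty((0,\infty))$ and $H\in C_c^\infty((0,\infty)^{q-1})$. For smooth $\chi$ supported in $U$, apply \eqref{eq:star} to
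\[
G(\bm s)=\chi(s_2/s_1)f(s_1)H(s_3,\dots,s_{q+1}).
\]
Terms in which $\chi$ is not differentiated are bounded by a multiple of $\|\chi\|_\infty\le\|\chi'\|_1$. Consider next the terms containing $\chi'$ with $i\in\{1,2\}$ and $j\ge3$. In these, $s_1$ and $s_2$ belong to different factors of a product measure, so they are $O(\|\chi'\|_1)$ by the bound on the margins. The remaining terms have $\{i,j\}=\{1,2\}$ and add up to $\int\chi'\omega\,\di\varrho$, where
\[
\omega(\gamma)=\int_0^\infty f(s)\{\Psi(\gamma s)-\gamma\Psi(s)\}\frac{\di s}s,\qquad
\Psi(s)=\int H(\bm s')\I(v\le s)\,\Delta M_q(\di\bm s',\di v).
\]
Consequently, $|\int\chi'\omega\,\di\varrho|=O(\|\chi'\|_1)$ uniformly in $\chi$. Every smooth $\varphi$ supported in $U$ can be written as $\chi'+\varphi_0\int\varphi$ for a fixed bump function $\varphi_0$. Thus $|\int\varphi\omega\,\di\varrho|=O(\|\varphi\|_1)$, and the measure $\omega\,\di\varrho$ is absolutely continuous.

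Suppose that $\varrho$ has a nonzero singular part, and let $\gamma>1$ be a point in the support of that part. The functions $\Psi$ and $\omega$ are continuous, so $\omega(\gamma)=0$ for every $f$ and $H$. Hence
\[
\Psi(\gamma s)=\gamma\Psi(s),\qquad s>0.
\]
On the other hand, if $H$ is supported in $(0,L]^{q-1}$, the Cauchy--Schwarz inequality and \eqref{eq:V} yield
\[
|\Psi(s)|\le\|H\|_\infty\int N_c(L)^{q-1}N_c(s)\,(\nu+\nu')(\di c)=O(\sqrt s).
\]
Therefore $\Psi(s)=\lim_n\gamma^{-n}\Psi(\gamma^ns)=0$ for all $s$ and $H$. This means that $\Delta M_q=0$, a contradiction.
\end{proof}

\appendix

\section{Auxiliary lemmas -- Weak convergence}\label{sec:app}

The arguments below are standard; compare \cite{Mor77} and \cite{Hsi87}. Let $\bar\Cc$ be the space of nondecreasing sequences in $[0,\infty]$ with $c_1<\infty$, equipped with the product topology. It is locally compact, and the sets $\{c_j\le\tau\}$ are compact.

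\begin{lem}\label{lem:cont}
Let $\nu\in\Vc_\pi$.
\begin{enumerate}
\item[(a)] If $\nu_n\to\nu$ vaguely on $\bar\Cc$, then $\Lc_{\nu_n}(f)\to\Lc_\nu(f)$ for every continuous $f\ge0$ with compact support in $[0,\infty)$.
\item[(b)] If $K$ point processes converge jointly to independent processes $\PCP(\lambda_a\nu)$, then their rank pattern converges weakly to $\Pat_\lambda(\nu)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $f$ be supported in $[0,L]$. The function $c\mapsto1-\exp\{-\sum_{j<J}f(c_j)\}$ is continuous with compact support. Using it as the integrand changes $\Lc_{\nu_n}(f)$ by at most $\nu_n(c_J\le L)$. The upper limit of this bound is at most $L\bar\pi(J)$, which tends to zero as $J\to\infty$.

(b) For each $n$, the $n$ smallest points of the $K$ processes converge jointly. In the limit, points of different processes are almost surely distinct, so the continuous mapping theorem applies to the first $n$ letters.
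\end{proof}

\begin{lem}\label{lem:sub}
Under Condition~\ref{cond:ts}, every sequence $b\to\infty$ has a subsequence along which the following holds for some $\nu\in\Vc_\pi$. For all $K\ge1$, all $\lambda\in(0,\infty)^K$ and all adjacent blocks $I_1,\dots,I_K$ of lengths $\lambda_ab+O(1)$, the processes $\zeta_b^{I_a}$ converge jointly to independent processes $\PCP(\lambda_a\nu)$.
\end{lem}

\begin{proof}
Let $\ell_b=\lfloor\sqrt b\rfloor$ and $r_b=\lceil b^{3/4}\vee b\alpha(\ell_b)^{1/2}\rceil$. Let $\nu_b$ be $b/r_b$ times the law of the sorted values $Z_{b,1},\dots,Z_{b,r_b}$, padded with $\infty$.

Let $f_1,\dots,f_K\ge0$ be measurable and vanish outside $[0,L]$. Since $\Prob(Z_{b,t}\le L)\le L/(\theta b)$, we have $\Lc_{\nu_b}(f_a)\le L/\theta$, and any $o(b)$ observations may be discarded at a cost of $o(1)$. We may thus replace $I_a$ by $\{1+o(1)\}\lambda_ab/r_b$ stretches of length $r_b$, all separated by gaps of length at least $\ell_b$. By the covariance inequality for bounded variables, treating the stretches as independent costs $O(\alpha(\ell_b)b/r_b)=o(1)$. Hence
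\begin{equation}\label{eq:block}
\Exp\exp\Big\{-\sum_a\int f_a\,\di\zeta_b^{I_a}\Big\}=\exp\Big\{-\sum_a\lambda_a\Lc_{\nu_b}(f_a)\Big\}+o(1).
\end{equation}

Take $K=1$, $\lambda_1=1$ and $f_1=-\log(x)\I_{[0,\tau]}$. Condition~\ref{cond:ts}(i) then gives
\[
\sum_{j\ge1}x^{j-1}\nu_b(c_j\le\tau)\to\tau\sum_{j\ge1}x^{j-1}\bar\pi(j),\qquad x\in(0,1).
\]
The coefficients on the left are bounded by $\tau/\theta$, so $\nu_b(c_j\le\tau)\to\tau\bar\pi(j)$ for all $j$ and $\tau$. In particular, $(\nu_b)_b$ is vaguely relatively compact. By the portmanteau theorem and continuity in $\tau$, every limit point $\nu$ satisfies \eqref{eq:V}, and is therefore carried by $\Cc$. The assertion now follows from \eqref{eq:block} and Lemma~\ref{lem:cont}(a).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bj\"ornberg et~al.(2020)]{BMMU20}
Bj\"ornberg, J.~E., C.~Mailler, P.~M\"orters, and D.~Ueltschi (2020). Characterising random partitions by random colouring. \emph{Electron. Commun. Probab.}~25. arXiv:1907.05960.

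\bibitem[B\"ucher and Jennessen(2020)]{BJ20}
B\"ucher, A. and T.~Jennessen (2020). Statistical analysis for stationary time series at extreme levels: new estimators for the limiting cluster size distribution. arXiv:2011.04733.

\bibitem[Choi and Evans(2017)]{CE17}
Choi, H.~S. and S.~N. Evans (2017). Doob--Martin compactification of a Markov chain for growing random words sequentially. \emph{Stochastic Process. Appl.}~127.

\bibitem[Cissokho and Kulik(2021)]{CK21}
Cissokho, Y. and R.~Kulik (2021). Estimation of cluster functionals for regularly varying time series: sliding blocks estimators. \emph{Electron. J. Stat.}~15.

\bibitem[Daley and Vere-Jones(2008)]{DVJ08}
Daley, D.~J. and D.~Vere-Jones (2008). \emph{An Introduction to the Theory of Point Processes, Vol.~II} (2nd ed.). Springer.

\bibitem[Drees and Rootz\'en(2010)]{DR10}
Drees, H. and H.~Rootz\'en (2010). Limit theorems for empirical processes of cluster functionals. \emph{Ann. Statist.}~38, 2145--2186.

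\bibitem[H\`an et~al.(2021)]{HKP21}
H\`an, H., M.~Kiwi, and M.~Pavez-Sign\'e (2021). Quasi-random words and limits of word sequences. \emph{European J. Combin.}~98. arXiv:2003.03664.

\bibitem[Hsing(1987)]{Hsi87}
Hsing, T. (1987). On the characterization of certain point processes. \emph{Stochastic Process. Appl.}~26, 297--316.

\bibitem[Hsing et~al.(1988)]{HHL88}
Hsing, T., J.~H\"usler, and M.~R. Leadbetter (1988). On the exceedance point process for a stationary sequence. \emph{Probab. Theory Related Fields}~78, 97--112.

\bibitem[Kotlarski(1967)]{Kot67}
Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific J. Math.}~20, 69--76.

\bibitem[Last and Penrose(2018)]{LP18}
Last, G. and M.~Penrose (2018). \emph{Lectures on the Poisson Process}. Cambridge University Press.

\bibitem[Mori(1977)]{Mor77}
Mori, T. (1977). Limit distributions of two-dimensional point processes generated by strong-mixing sequences. \emph{Yokohama Math. J.}~25, 155--168.

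\bibitem[Novak(2002)]{Nov02}
Novak, S.~Y. (2002). Multilevel clustering of extremes. \emph{Stochastic Process. Appl.}~97, 59--75.

\bibitem[Oesting and Schnurr(2020)]{OS20}
Oesting, M. and A.~Schnurr (2020). Ordinal patterns in clusters of subsequent extremes of regularly varying time series. \emph{Extremes}~23. arXiv:1902.01237.

\bibitem[Robert(2009)]{Rob09}
Robert, C.~Y. (2009). Inference for the limiting cluster size distribution of extreme values. \emph{Ann. Statist.}~37, 271--310.

\bibitem[Steif and Tykesson(2019)]{ST19}
Steif, J.~E. and J.~Tykesson (2019). Generalized divide and color models. \emph{ALEA Lat. Am. J. Probab. Math. Stat.}~16. arXiv:1702.04296.

\end{thebibliography}

\end{document}
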